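\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{problem}{Problem}[section]
\numberwithin{equation}{section}
\numberwithin{table}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Code}{\mathcal{C}}

\title{Limits of Stochastic Monotone Submodular\\ Maximization with Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In stochastic maximization with queries, each element of a known instance is active with probability $p$, and a good feasible set of active elements must be found after inspecting only a few elements.
Maehara and Yamaguchi asked which problems allow this, and showed that an exchange property suffices.
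On $k$-exchange systems and on intersections of $k$ matroids, their strategy recovers an $\Omega(1/k)$ fraction of the omniscient optimum of any monotone submodular function.
It has remained open whether the factor must deteriorate with $k$ at all.

We prove that it must, even for fully adaptive strategies with unlimited computation and a number of queries exponential in the solution size.
On $k$-exchange systems the optimal factor is $\Theta(1/k)$, already for the cardinality objective.
For submodular objectives under $k$-set packing or $k$ matroid constraints it is $k^{-\Theta(1)}$: we prove an upper bound of $O(k^{-1/4}\log^2 k)$ using locally testable codes of constant rate.
We also show that a factor of $1-\epsilon$ on $2$-exchange systems costs $p^{-\Theta(1/\epsilon)}$ queries per solution element, so the recent $O_\epsilon(1/p)$ bound for matchings does not extend to them.
\end{abstract}

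\tableofcontents

\section{Introduction}

\subsection{Background and Motivation}

An instance of \emph{stochastic combinatorial optimization with queries} consists of a finite set $E$, a feasible domain $\D\subseteq 2^E$, an objective $f\colon 2^E\to\mathbb{R}_{\ge0}$, and a probability $p$.
All of these are known.
What is hidden is the set $A$ of \emph{active} elements, which contains each element independently with probability $p$.
A query to $e$ reveals whether $e\in A$.
A strategy that has queried the set $Q$ is evaluated by comparing
\[
 \mathrm{ALG}=\max_{X\in\D}f(X\cap A\cap Q)
 \qquad\text{with}\qquad
 \mathrm{OPT}=\max_{X\in\D}f(X\cap A).
\]
Its \emph{approximation factor} is the ratio that it guarantees, either in expectation or with high probability.
Let $r$ be the largest size of a feasible set.
We call a strategy for a class of instances \emph{efficient} if it makes at most $Nr$ queries, where $N$ may depend on the class, on $p$, and on the desired accuracy, but not on the instance.
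For example, querying one feasible set in each of $N$ rounds is efficient.
Running time is not restricted.

Blum et al.~\cite{blum} introduced the model for matchings.
That case is now well understood: a factor of $1-\epsilon$ is achievable non-adaptively~\cite{bdh,bd}, and $N=O_\epsilon(1/p)$ suffices~\cite{behnezhad,dgy}.

Maehara and Yamaguchi~\cite{my-packing,my} asked for the class of problems that have efficient strategies.
In~\cite{my} they gave a sufficient condition, the existence of a \emph{uniform exchange map}.
When the deterministic subproblems are solved exactly, their strategy has a factor of order $1/k$ for every monotone submodular objective on $k$-exchange systems and on intersections of $k$ matroids.
The non-adaptive strategies of Dughmi, Kalayci, and Patel~\cite{dkp} for $k$ matroids also have factors of order $1/k$.

Such factors are familiar from approximation algorithms, where computational hardness explains them.
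That explanation is unavailable here, because a strategy knows the instance and may compute anything about it.
This leaves the other half of the question of Maehara and Yamaguchi.

\begin{problem}\label{prob:main}
Does the lack of information alone force a loss that grows with $k$?
Is an exchange property worth more than the known analysis extracts from it?
\end{problem}

\subsection{Our Contribution}

We show that a loss polynomial in $k$ is unavoidable, and that the guarantee of~\cite{my} for exchange systems is optimal up to a constant factor.

\subsubsection{First Attempt without an Exchange Property}

Without any assumption on $\D$, hard instances are easy to find.
Divide $E$ into many more than $p^{-n}$ blocks of size $n$, let the feasible sets be the subsets of single blocks, and let $f$ be the cardinality.
Some block is entirely active, but a strategy with few queries sees only blocks with about $pn$ active elements.
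This idea is standard; see, e.g., the lower bound for secretary problems in~\cite{bik}.

The example works because elements of different blocks cannot be combined, whereas an exchange property says that they can.
Once blocks may be mixed, a strategy can collect the active parts of $1/p$ ordinary blocks.
We therefore need instances in which any two feasible sets can be mixed at a bounded exchange rate, while every thorough mixture of many blocks has small value.

\subsubsection{Block Obstructions}

We call an instance an \emph{$(n,a,\theta)$-block obstruction} if $\D$ is hereditary and $E$ is partitioned into $\lceil np^{-n}\rceil$ blocks of size $n$ such that
\begin{enumerate}[label=(\arabic*)]
\item every feasible set has size at most $n$ and value at most $n$,
\item every block is feasible and has value $n$, and
\item every feasible set with at most $a$ elements in each block has value at most $\theta n$.
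\end{enumerate}
All the reasoning about strategies is contained in one simple lemma.

\begin{lemma}[Main Lemma]\label{lem:main}
On an $(n,a,\theta)$-block obstruction, $\mathrm{OPT}=n$ with probability at least $1-e^{-n}$.
Every randomized adaptive strategy with at most $m$ queries satisfies
\[
 \Pr(\mathrm{ALG}>\theta n)\le m\cdot\Pr(\mathrm{Binomial}(n,p)>a).
\]
In particular, if $a=2pn$ and $m\le e^{pn/8}$, then $\mathrm{ALG}\le\theta\,\mathrm{OPT}$ with probability $1-o(1)$, and $\E[\mathrm{ALG}]\le(\theta+o(1))\,\E[\mathrm{OPT}]$, as $n\to\infty$ with $p$ fixed.
\end{lemma}

We say that a class of instances is \emph{$\theta$-hard at $p$} if it contains $(n,2pn,\theta)$-block obstructions for arbitrarily large $n$.
No efficient strategy for such a class has a factor better than $\theta$.
Since $|E|\le(4/p)^n$, the same holds even with $|E|^{\sigma}$ queries, where $\sigma=p/(8\ln(4/p))$.

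The work lies in constructing the obstructions.
In the following theorems, $C$ is an absolute constant and $k$ is sufficiently large.

\begin{theorem}[Exchange Systems]\label{thm:exchange}
For every $p\le1/2$, the cardinality objective on $k$-exchange systems is $(C/k+3\sqrt p)$-hard at $p$.
\end{theorem}

Together with~\cite{my}, this shows that for $p\le1/k^2$ the optimal factor on $k$-exchange systems is $\Theta(1/k)$, for linear and for submodular objectives.
A $k$-exchange system has a $(p,pk)$-uniform exchange map.
Hence the general guarantee of order $\alpha/\beta$ that~\cite{my} derives from an $(\alpha,\beta)$-uniform exchange map cannot be improved by more than a constant factor either.

The domain in Theorem~\ref{thm:exchange} is designed for the purpose.
Our second theorem shows that, with a submodular objective, the most ordinary constraints already force a polynomial loss.
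A $k$-dimensional matching constraint is both a $k$-set packing constraint and an intersection of $k$ partition matroids.

\begin{theorem}[Set Packing and Matroid Intersection]\label{thm:matching}
For every $p\in[1/k,1/2]$, monotone submodular objectives under $k$-dimensional matching constraints are $(2p+Ck^{-1/4}\log^2k)$-hard at $p$.
\end{theorem}

The loss here is due to submodularity: on the same domains, every linear objective has an efficient non-adaptive strategy with factor $1-\epsilon$ (see the remark ending Section~\ref{sec:matching}).
In both theorems some dependence on $p$ is necessary, because querying a single maximizer of $f$ over $\D$ gives a factor of $p$ in expectation.

Finally, for linear objectives on $2$-exchange systems, \cite{my} obtains a factor of $1-\epsilon$ with $N=p^{-O(1/\epsilon)}$ when $p\le1/2$.
This exponent is also necessary.

\begin{theorem}[Number of Queries]\label{thm:two}
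Let $\epsilon\le1/8$ and $n=\lfloor1/(4\epsilon)\rfloor$.
For every $p$, there is a $2$-exchange system with $r=n$ on which a factor of $1-\epsilon$ for the cardinality objective, in expectation or with probability $1/2$, requires more than $p^{-n}/4$ queries.
The system is also a matroid parity constraint.
\end{theorem}

\begin{table}[tb]
\centering
\begin{tabular}{ll|cc}
\toprule
Constraint & Objective & Achieved in~\cite{my} & Upper bound (this paper)\\
\midrule
$k$-exchange system & linear & $(1-\epsilon)/(k-1)$ & $O(1/k)$\\
$k$-exchange system & submodular & $(1-\epsilon)/k$ & $O(1/k)$\\
$k$-set packing & submodular & $(1-\epsilon)/k$ & $O(k^{-1/4}\log^2k)$\\
$k$-matroid intersection & submodular & $(1-\epsilon)/(k+1)$ & $O(k^{-1/4}\log^2k)$\\
\bottomrule
\end{tabular}
\caption{Approximation factors of efficient strategies with unlimited computation, in the worst case over $p$.}
\label{tab:main}
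\end{table}

Table~\ref{tab:main} summarizes the factors.
The closest earlier impossibility results are those of Dughmi, Kalayci, and Patel~\cite{dkp}, which concern non-adaptive strategies.
They show that $1-1/e$ cannot be beaten for coverage functions under a cardinality constraint, and that some hereditary domains admit no constant factor with $N=\mathrm{poly}(1/p)$.
To our knowledge, no upper bound tending to zero with $k$ was known for any row of the table.

Our answer to Problem~\ref{prob:main} is incomplete in two respects.
In the last two rows, we locate the exponent of $1/k$ only between $1/4$ and $1$.
We also prove no upper bound for linear objectives under those two constraints.

\subsection{Other Related Work}

For matchings, $N=\Omega(1/p)$ is needed for a constant factor~\cite{akl}, and a non-adaptive factor of $1-\epsilon$ needs $\Omega(1/(\epsilon p))$ queries at some vertex~\cite{behnezhad}.
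Factors of $1-\epsilon$ for linear objectives are also known for a single matroid~\cite{dkp} and for knapsack and assignment problems~\cite{dkl}.

Several ingredients of our proofs come from elsewhere.
The objective in Theorem~\ref{thm:matching} is built from a weighted form of the matroids of Balcan and Harvey~\cite{bh}.
Encoding consistent local views as a packing goes back to Feige et al.~\cite{fglss}, and checking consistency only along a sparse graph is a standard degree reduction; see Trevisan~\cite{trevisan}.
The recent paper~\cite{settling} also combines consistency constraints with a Balcan--Harvey matroid.
There the aim is to hide a solution from an algorithm with oracle access, whereas our instances are completely known to the strategy.
The domain in Theorem~\ref{thm:two} is of the kind that Lov\'asz~\cite{lovasz} and Jensen and Korte~\cite{jk} used for oracle lower bounds on matroid parity.

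\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$.
A set function $f$ is \emph{normalized} if $f(\emptyset)=0$, \emph{monotone} if $X\subseteq Y$ implies $f(X)\le f(Y)$, and \emph{submodular} if $f(X\cup Y)+f(X\cap Y)\le f(X)+f(Y)$ for all $X,Y$.

A hereditary family $\D$ is a \emph{$k$-exchange system}~\cite{fnsw} if, for all $X,Y\in\D$, there is a bipartite graph between $X\setminus Y$ and $Y\setminus X$ with maximum degree at most $k$ such that
\begin{equation}\label{eq:exchange}
 (X\cap Y)\cup U\cup S\in\D
 \quad\text{whenever no edge joins $U\subseteq X\setminus Y$ and $S\subseteq Y\setminus X$.}
\end{equation}
This is the definition used in~\cite{my}, with the set $T_y$ taken to be the neighborhood of $y$.

In a \emph{$k$-dimensional matching constraint}, there are $k$ disjoint classes of points, and each element occupies one point in each class.
A set is feasible if no two of its elements occupy the same point.

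\begin{lemma}\label{lem:tail}
If $Z$ is binomial with mean $\mu$, then for every $t\ge0$,
\[
 \Pr(Z\ge2\mu+t)\le e^{-\mu/4-t},\qquad \Pr(Z\le\mu/2-t)\le e^{-t}.
\]
\end{lemma}
\begin{proof}
We have $\E[e^Z]\le e^{(e-1)\mu}\le e^{7\mu/4}$ and $\E[e^{-Z}]\le e^{-(1-1/e)\mu}\le e^{-\mu/2}$.
Apply Markov's inequality.
\end{proof}

We use one deep result, the existence of good locally testable codes.
Here $\mathrm{dist}$ denotes the relative Hamming distance.
A \emph{$q$-query test} is a list of $q$ positions together with a rule that accepts or rejects a word according to its bits in those positions.

\begin{theorem}[Dinur, Evra, Livne, Lubotzky, and Mozes~\cite{dellm}; see also~\cite{pk}]\label{thm:ltc}
There are constants $\delta,\kappa\in(0,1)$ and $q\in\mathbb{Z}_{\ge1}$ such that, for infinitely many $\ell$, there are a code $\Code\subseteq\{0,1\}^\ell$ and a distribution over $q$-query tests with the following properties.
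\begin{enumerate}[label=(\arabic*)]
\item $|\Code|\ge2^{\ell/2}$, and distinct codewords have distance at least $\delta$.
\item Every test in the support accepts every codeword.
\item Every $z\in\{0,1\}^\ell$ is rejected with probability at least $\kappa\cdot\mathrm{dist}(z,\Code)$.
\end{enumerate}
\end{theorem}

\section{Proof of Main Lemma}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
The probability that no block is entirely active is at most $(1-p^n)^{np^{-n}}\le e^{-n}$.
This gives the first claim.

Whenever the strategy queries an element of a block for the first time, reveal the whole block.
At most $m$ blocks are revealed.
Conditioned on the history, the number of active elements in a newly revealed block has distribution $\mathrm{Binomial}(n,p)$.
Thus, except with the stated probability, every revealed block has at most $a$ active elements.
In that case, for every $X\in\D$, the set $X\cap A\cap Q$ is feasible and has at most $a$ elements in each block.
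Its value is therefore at most $\theta n$.

For $a=2pn$ and $m\le e^{pn/8}$, Lemma~\ref{lem:tail} bounds the exceptional probability by $e^{-pn/8}$.
The last claim follows because $\mathrm{ALG}\le n$ always holds.
\end{proof}

\section{Examples of Block Obstructions}

We now prove the three theorems.
Throughout, $M=\lceil np^{-n}\rceil$.

\subsection{Exchange System}

The domain is a budget constraint with a quantity discount inside each block.
Fix an integer $L\ge2$ and disjoint blocks $B_1,\dots,B_M$ of size $n$.
Put $a_0=n/(L^2-1)$ and
\[
 \psi(a)=2\sqrt{n+a_0}\,\bigl(\sqrt{a+a_0}-\sqrt{a_0}\bigr),
 \qquad\text{so that}\qquad
 \psi'(a)=\sqrt{\frac{n+a_0}{a+a_0}}.
\]
On $[0,n]$, the derivative decreases from $L$ to $1$, and $\psi(n)=2Ln/(L+1)<2n$.
Define
\[
 c(X)=\sum_{j\in[M]}\psi(|X\cap B_j|),\qquad \D=\{\,X\subseteq E: c(X)\le\psi(n)\,\}.
\]

\begin{lemma}\label{lem:discount}
For $p\le1/2$, this domain with the cardinality objective is an $(n,2pn,\theta)$-block obstruction with $\theta=2/L+3\sqrt p$.
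\end{lemma}
\begin{proof}
The domain is hereditary and contains the blocks.
Concavity gives $c(X)\ge|X|\psi(n)/n$, so feasible sets have size at most $n$.
If $X\in\D$ has at most $2pn$ elements in each block, then $2n>c(X)\ge|X|\psi'(2pn)$.
Hence $|X|\le2n\sqrt{2p+1/L^2}\le\theta n$.
\end{proof}

Theorem~\ref{thm:exchange} follows from Lemma~\ref{lem:discount} and the next lemma, with $L=\lfloor k/30000\rfloor$.

\begin{lemma}\label{lem:is-exchange}
The domain $\D$ is a $30000L$-exchange system.
\end{lemma}

An added element may cost $L$ times what a removed element saves, and $Y\setminus X$ may be about $L$ times larger than $X\setminus Y$.
The square root in $\psi$ prevents these two factors from multiplying, as the next lemma makes precise.

Fix $X,Y\in\D$, and write
\[
 K=X\cap Y,\quad X'=X\setminus Y,\quad Y'=Y\setminus X,\quad
 c_K(S)=c(K\cup S)-c(K),\quad \Delta=\psi(n)-c(K).
\]
Give each $x\in X'\cap B_j$ the weight $\lambda_x=\psi'(|X\cap B_j|)$, and each $y\in Y'\cap B_j$ the weight $\lambda_y=\psi'(|Y\cap B_j|)$.
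All weights lie in $[1,L]$.
We write $\lambda(U)$ for the total weight of $U$.

\begin{lemma}\label{lem:weights}
The following hold for all $U\subseteq X'$ and $\eta>0$, and likewise with $Y'$ in place of $X'$.
\begin{enumerate}[label=(\alph*)]
\item $|X'|\le\lambda(X')\le c_K(X')\le\min\{\Delta,2\lambda(X')\}$.
\item $c_K(U)\le\Delta-\lambda(X'\setminus U)$.
\item $c_K(U)\le\eta\Delta+\sum_{x\in U}\min\{L,\lambda_x/\eta\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Feasibility of $X$ gives $c_K(X')\le\Delta$, and concavity gives $c_K(U)\le c_K(X')-\lambda(X'\setminus U)$.
This proves (b).
Taking $U=\emptyset$ gives $\lambda(X')\le c_K(X')$.

Consider a block containing $a$ elements of $K$, $m\ge1$ elements of $X'$, and $u\le m$ elements of $U$.
The elements of $X'$ in it have weight $w=\psi'(a+m)$.
Since $u/(a+a_0+u)\le m/(a+a_0+m)$,
\begin{equation}\label{eq:sqrt}
 \psi(a+u)-\psi(a)\le\frac{2u\sqrt{n+a_0}}{\sqrt{a+a_0+u}}\le2w\sqrt{um}.
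\end{equation}
Summing \eqref{eq:sqrt} over the blocks with $u=m$ gives $c_K(X')\le2\lambda(X')$, which completes (a).

In general, $2w\sqrt{um}\le\eta wm+uw/\eta$, and the left side of \eqref{eq:sqrt} is also at most $uL$.
It is therefore at most $\eta wm+u\min\{L,w/\eta\}$.
Summing over the blocks and using $\lambda(X')\le\Delta$ gives (c).
\end{proof}

We build the exchange graph from two halves, each of which is an unbalanced random expander.

\begin{lemma}\label{lem:half}
Suppose that $\Delta\ge16L$.
There is a bipartite graph between $X'$ and $Y'$, with maximum degree at most $14400L$, that has the following property.
If no edge joins $U\subseteq X'$ and $S\subseteq Y'$, and $c_K(U)>\Delta/2$, then $c_K(U)+c_K(S)\le\Delta$.
\end{lemma}
\begin{proof}
If $c_K(X')\le\Delta/2$, the empty graph works.
Otherwise $\lambda(X')>\Delta/4\ge4L$ by Lemma~\ref{lem:weights}(a).
Partition $X'$ into \emph{bundles} of weight between $4L$ and $9L$.
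This can be done by closing a bundle as soon as its weight reaches $4L$ and merging the remainder into the last bundle.
The number $m$ of bundles satisfies
\begin{equation}\label{eq:bundles}
 4Lm\le\Delta\le36Lm.
\end{equation}

Give each bundle $36L$ seats.
Since $|Y'|\le\Delta\le36Lm$, we can choose $400$ independent, uniformly random injections from $Y'$ to the seats.
Join each $y\in Y'$ to all the elements of every bundle in which it receives a seat.
The degrees are at most $400\cdot9L$ in $Y'$ and $400\cdot36L=14400L$ in $X'$.

Let $H$ be a set of $t\ge1$ bundles with $\tau:=t/m\le35/36$.
Let $S_H$ consist of those $y\in Y'$ whose seats all lie in $H$, and put $z_y=\min\{1,36\lambda_y/(L\tau)\}$.
We claim that, with positive probability,
\begin{equation}\label{eq:expansion}
 \sum_{y\in S_H}z_y\le3t\qquad\text{for every such $H$.}
\end{equation}

Fix $H$.
By Lemma~\ref{lem:weights}(a) and \eqref{eq:bundles},
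\[
 \sum_{y\in Y'}z_y\le\frac{36\Delta}{L\tau}\le\frac{1296\,t}{\tau^2}.
\]
Any $j$ specified elements all belong to $S_H$ with probability at most $\tau^{400j}$.
Put $\Lambda=10/\tau$.
Using $\Lambda^z\le1+\Lambda z$ for $z\in[0,1]$ and expanding the product, we obtain
\[
 \E\Bigl[\Lambda^{\sum_{y\in S_H}z_y}\Bigr]
 \le\E\Bigl[\prod_{y\in S_H}(1+\Lambda z_y)\Bigr]
 \le\prod_{y\in Y'}\bigl(1+\Lambda z_y\tau^{400}\bigr)
 \le\exp\bigl(12960\,\tau^{397}t\bigr)\le e^t.
\]
Thus $H$ violates \eqref{eq:expansion} with probability at most $e^t(\tau/10)^{3t}$.
There are at most $(e/\tau)^t$ sets of $t$ bundles, so the total failure probability is at most $\sum_{t\ge1}(e^2/1000)^t<1$.
This proves the claim, and we fix a graph satisfying \eqref{eq:expansion}.

Now let $U$ and $S$ be as in the statement.
Lemma~\ref{lem:weights}(c) with $\eta=1/4$ gives $\Delta/2<\Delta/4+4\lambda(U)$.
Hence $\lambda(U)>\Delta/16\ge Lm/4$, so $U$ meets more than $m/36$ bundles.
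Let $H$ be the set of bundles disjoint from $U$, and let $t=|H|$.
Then $\tau=t/m\le35/36$ and $S\subseteq S_H$.

If $t=0$, then $S=\emptyset$ and we are done.
Otherwise, apply Lemma~\ref{lem:weights}(c) to $S$ with $\eta=\tau/36$.
By \eqref{eq:bundles} and \eqref{eq:expansion},
\[
 c_K(S)\le\frac{\tau\Delta}{36}+L\sum_{y\in S}z_y\le Lt+3Lt=4Lt.
\]
Each bundle in $H$ has weight at least $4L$, so Lemma~\ref{lem:weights}(b) gives $c_K(U)\le\Delta-4Lt$.
Adding the two bounds completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:is-exchange}]
If $\Delta<16L$, then $|X'|,|Y'|<16L$, and the complete bipartite graph satisfies \eqref{eq:exchange}.
Otherwise, take the union of the graph of Lemma~\ref{lem:half} and the corresponding graph with $X'$ and $Y'$ interchanged.
Its maximum degree is at most $28800L$.

Suppose that no edge joins $U$ and $S$.
Then $c_K(U)+c_K(S)\le\Delta$.
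This is immediate if both terms are at most $\Delta/2$, and otherwise it follows from Lemma~\ref{lem:half}.
By concavity, $c_K(U\cup S)\le c_K(U)+c_K(S)\le\Delta$, so $K\cup U\cup S\in\D$.
\end{proof}

\subsection{Set Packing and Matroid Intersection}\label{sec:matching}

Here the blocks correspond to codewords, and an element is a local view of its codeword.
The constraint requires the chosen views to be consistent, which forces every feasible set to resemble a single codeword $W$.
This does not prevent mixing, because many other codewords look like $W$ at any given place.
The objective does the rest: the views taken from the block of $W$ have full value, while the identical views taken from other blocks have little value in total.

\paragraph{Parameters and Probes.}
Take a code $\Code\subseteq\{0,1\}^\ell$ from Theorem~\ref{thm:ltc}, with $\ell$ arbitrarily large.
For a sufficiently large absolute constant $C_1$, set
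\begin{gather*}
 T=\Bigl\lfloor\frac{k^{1/4}}{C_1\ln k}\Bigr\rfloor,\qquad
 \gamma=\frac1{3T^3},\qquad
 g=\Bigl\lceil\frac{\ln(1/\gamma)}{\delta}\Bigr\rceil,\\
 b=\lceil3\log_2(2k)\rceil,\qquad
 s=12bT^3,\qquad
 n=\lfloor\ell/b\rfloor.
\end{gather*}
Thus $g,b=O(\log k)$, $\gamma s=4b$, and $bn\le\ell\le2bn$.

A \emph{probe} consists of $g$ independent uniform positions in $[\ell]$, called its \emph{window}, and one random test.
We call the members of $[n]$ \emph{slots}, and draw $s$ probes for each slot, all independently.
For a word $z$, let $z(u,i)\in\{0,1\}^g$ be its restriction to the window of the $i$th probe of slot $u$.
Each probe has weight $1/s$.

For $z,z'\in\{0,1\}^\ell$, consider three properties that a probe may have: its test rejects $z$; the words $z,z'$ agree on its window; and they disagree somewhere on its window.
For such a property $\phi$, let $\bar\phi$ be the probability that a random probe has it.
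For $U\subseteq[n]$, let $\phi(U)$ be the total weight of the drawn probes in the slots of $U$ that have it.

\begin{lemma}\label{lem:sample}
The probes can be fixed so that, for all these properties $\phi$ and all $U\subseteq[n]$,
\[
 \tfrac12|U|\bar\phi-\gamma n\le\phi(U)\le2|U|\bar\phi+\gamma n.
\]
In particular, two distinct codewords agree on the windows of probes of total weight at most $n/T^3$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:tail} to $s\phi(U)$.
Each inequality fails with probability at most $e^{-\gamma ns}=e^{-4bn}$.
There are at most $2\cdot2^n\cdot3\cdot4^\ell<e^{4bn}$ inequalities, so they can all hold together.

Distinct codewords agree on a random window with probability at most $(1-\delta)^g\le\gamma$.
The weight in the last claim is therefore at most $3\gamma n=n/T^3$.
\end{proof}

\paragraph{The Feasible Domain.}
A \emph{port} is an occurrence of a position in the window or the test of a probe.
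Each slot has $s(g+q)$ ports.
Put $d=96(g+q)T^3$, so that there are $bnd/8$ ports altogether.
Call a position \emph{heavy} if it has more than $d$ ports, and \emph{light} otherwise.

There are at most $bn/8\le\ell/8$ heavy positions.
Hence some $2^{3\ell/8}\ge(2k)^n\ge M$ codewords agree on all of them, where we used $p\ge1/k$.
Let $\Code'$ consist of $M$ such codewords, and define
\[
 E=\Code'\times[n],\qquad B_W=\{W\}\times[n]\quad(W\in\Code').
\]
For $W\in\Code\setminus\Code'$, put $B_W=\emptyset$.

We need a graph on $d$ vertices with maximum degree $O(T\log^2k)$ in which any two disjoint sets of $6T^2$ vertices are joined by an edge.
A random graph with edge probability $(\ln d)/T^2$ will do.
Indeed, the second property fails with probability at most $d^{12T^2}d^{-36T^2}$.
By Lemma~\ref{lem:tail}, all degrees are at most $2d(\ln d)/T^2+2\ln d=O(T\log^2k)$, except with probability $1/d$.

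For each light position, identify its ports with distinct vertices in a separate copy of this graph.
An edge between ports of two different slots is called a \emph{check}.
The checks form a loopless multigraph on the slots, with maximum degree
\[
 s(g+q)\cdot O(T\log^2k)=O(T^4\log^4k)\le k/4,
\]
where the last inequality holds for $C_1$ large.
We can therefore color the checks greedily with at most $k/2$ colors so that checks sharing a slot have different colors.

We now specify the points.
There is one point for each slot $u$, occupied by all the elements $(W,u)$.
For each check $\chi$ between slots $u<v$, there are two points $(\chi,0)$ and $(\chi,1)$.
If the bit of $W$ at the position of $\chi$ is $x$, then $(W,u)$ occupies $(\chi,x)$ and $(W,v)$ occupies $(\chi,1-x)$.
Thus $(W,u)$ and $(W',v)$ collide at $\chi$ exactly when $W$ and $W'$ differ at that position.

The slot points form one class, and the points of the checks of each color form another.
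An element occupies at most one point per class.
After adding private points and further classes as needed, we obtain a $k$-dimensional matching constraint $\D$.
Every block is feasible, and a feasible set has at most one element per slot.

\begin{lemma}\label{lem:decode}
Let $Z=\{(W_u,u):u\in U\}$ be feasible.
There is a codeword $W\in\Code$ such that the probes $(u,i)$ with $u\in U$ and $W_u(u,i)\ne W(u,i)$ have total weight at most $10gn/(\kappa T)$.
\end{lemma}
\begin{proof}
Label each port of each slot $u\in U$ by the bit of $W_u$ at its position.
Let $z$ be the word whose bit at each position is a most frequent label there, with ties broken arbitrarily.

At a heavy position, all labels agree.
At a light position, no edge of the graph joins different labels: ports of the same slot have the same label, and the other edges are checks.
So fewer than $6T^2$ labels at that position differ from $z$.
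Call a probe of $U$ \emph{spoiled} if one of its labels differs from $z$.
The spoiled probes have total weight at most
\[
 \frac{6T^2\ell}{s}\le\frac{12T^2bn}{12bT^3}=\frac nT.
\]

The test of an unspoiled probe of slot $u\in U$ accepts $z$, because it accepts $W_u$.
Let $\rho$ be the probability that a random test rejects $z$.
Lemma~\ref{lem:sample} gives $\frac12|U|\rho-\gamma n\le n/T$, and hence $|U|\rho\le4n/T$.

Let $W\in\Code$ be a codeword nearest to $z$.
Then $\mathrm{dist}(z,W)\le\rho/\kappa$, so $z$ and $W$ disagree on a random window with probability at most $g\rho/\kappa$.
By Lemma~\ref{lem:sample} again, the probes of $U$ on whose windows they disagree have weight at most $8gn/(\kappa T)+\gamma n$.
Every probe in the statement is either one of these or spoiled, which proves the bound.
\end{proof}

\paragraph{The Objective Function.}
Let
\[
 \Omega=[n]\times[s]\times\{0,1\}^g\times[T]^{\Code},
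\]
and give every point of $\Omega$ the measure $T^{1-|\Code|}/s$.
Denote this measure by $\mu$.
Each fiber obtained by fixing the first three coordinates has measure $T/s$.
For $W\in\Code$ and $u\in[n]$, define
\begin{align*}
 \Gamma(W,u)&=\{\,(u,i,W(u,i),\omega): i\in[s],\ \omega_W=1\,\},\\
 F_W&=\{\,(v,i,W(v,i),\omega): v\in[n],\ i\in[s],\ \omega_W\ne1\,\}.
\end{align*}
For $Z\subseteq E$ and $J\subseteq\Code$, write $\Gamma(Z)=\bigcup_{e\in Z}\Gamma(e)$ and $F_J=\bigcup_{W\in J}F_W$.

Each $\Gamma(e)$ has measure $1$.
For $W\in\Code'$, the set $\Gamma(B_W)$ has measure $n$ and is disjoint from $F_W$.
Distinct codewords $W,W'\in\Code$ use the same fiber only at probes where they agree.
Hence Lemma~\ref{lem:sample} gives
\begin{equation}\label{eq:overlap}
 \mu\bigl((F_W\cup\Gamma(B_W))\cap F_{W'}\bigr)\le T\cdot\frac n{T^3}=\frac n{T^2}.
\end{equation}

We start from the coverage function $\mu(\Gamma(Z))$ and limit the contribution of each $F_W$ to $2n/T$.
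Adapting Balcan and Harvey~\cite{bh}, we impose all these limits at once by setting
\begin{align*}
 h(Z,J)&=\frac{2n}T|J|+\mu\bigl(\Gamma(Z)\cup F_J\bigr)-\sum_{W\in J}\mu(F_W),\\
 f(Z)&=\min\Bigl\{\,n,\ \min_{J\subseteq\Code,\ |J|\le2T}h(Z,J)\Bigr\}.
\end{align*}
For $|J|\le2T$, inequality \eqref{eq:overlap} implies $\sum_{W\in J}\mu(F_W)-\mu(F_J)\le\binom{|J|}2n/T^2\le|J|n/T$.
Consequently,
\begin{equation}\label{eq:lower}
 h(Z,J)\ge\frac nT|J|+\mu\bigl(\Gamma(Z)\setminus F_J\bigr)\qquad(|J|\le2T).
\end{equation}

\begin{lemma}\label{lem:objective}
The function $f$ is normalized, monotone, and submodular, and $f(B_W)=n$ for every $W\in\Code'$.
\end{lemma}
\begin{proof}
By \eqref{eq:lower}, $f$ is nonnegative, and $h(\emptyset,\emptyset)=0$.
Since $h$ is monotone in $Z$, so is $f$.

To prove submodularity, take $Z,Z'\subseteq E$.
If $f(Z)=n$, then $f(Z\cup Z')\le f(Z)$ and $f(Z\cap Z')\le f(Z')$, which suffices.
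The case $f(Z')=n$ is symmetric.

Otherwise $f(Z)=h(Z,J)<n$ and $f(Z')=h(Z',J')<n$ for some admissible $J,J'$.
By \eqref{eq:lower}, $|J|,|J'|<T$, so $J\cup J'$ and $J\cap J'$ are also admissible.
As a set function on the disjoint union of $E$ and $\Code$, the function $h$ is a weighted coverage function plus a modular function.
It is therefore submodular, and
\begin{align*}
 f(Z\cup Z')+f(Z\cap Z')
 &\le h(Z\cup Z',J\cup J')+h(Z\cap Z',J\cap J')\\
 &\le h(Z,J)+h(Z',J')=f(Z)+f(Z').
\end{align*}

Finally, every $F_{W'}$, including $F_W$, meets $\Gamma(B_W)$ in measure at most $n/T^2$.
By \eqref{eq:lower}, $h(B_W,J)\ge|J|n/T+n-|J|n/T^2\ge n$ for all admissible $J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matching}]
The first two conditions of a block obstruction have been verified.
Let $Z=\{(W_u,u):u\in U\}$ be feasible, and take $W$ from Lemma~\ref{lem:decode}.
Then
\[
 f(Z)\le h(Z,\{W\})=\frac{2n}T+\mu\bigl(\Gamma(Z)\setminus F_W\bigr).
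\]
Each probe $(u,i)$ with $u\in U$ contributes a set of measure $1/s$ to $\Gamma(Z)$.
We bound the part outside $F_W$ in three cases.
\begin{enumerate}[label=(\arabic*)]
\item The probes with $W_u=W$ contribute $|Z\cap B_W|$ in total.
\item The probes with $W_u(u,i)\ne W(u,i)$ contribute at most $10gn/(\kappa T)$.
\item For every other probe, the part outside $F_W$ is given by $\omega_{W_u}=\omega_W=1$, where $W_u\ne W$.
It has measure $1/(sT)$, so these probes contribute at most $n/T$.
\end{enumerate}
It follows that
\[
 f(Z)\le|Z\cap B_W|+\frac{3+10g/\kappa}{T}\,n=|Z\cap B_W|+O\bigl(k^{-1/4}\log^2k\bigr)\,n.
\]
If $Z$ has at most $2pn$ elements in each block, this is the third condition.
\end{proof}

\noindent\emph{Remark.}
Linear objectives are easy on this domain.
Say that two elements have the same \emph{kind} if they share a slot and have the same bits at all its ports.
There are at most $2^kn$ kinds.
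Elements of one kind are interchangeable, and a feasible set uses at most one of them.

Query the $\lceil\ln(1/\epsilon)/p\rceil$ heaviest elements of each kind, or all of them if there are fewer.
Let $v$ and $v'$ be the largest active weight in a kind and in its queried part, respectively, with value zero if there is none.
For each $t>0$, either all elements of weight at least $t$ are queried, or $\Pr(v'\ge t)\ge1-\epsilon$.
Thus $\Pr(v'\ge t)\ge(1-\epsilon)\Pr(v\ge t)$.
Different kinds are independent, so the result stochastically dominates that of deleting each kind independently with probability $\epsilon$.
Hence $\E[\mathrm{ALG}]\ge(1-\epsilon)\E[\mathrm{OPT}]$.

\subsection{Two-Exchange System and Matroid Parity}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Take $M$ disjoint blocks of size $n\ge2$, and let $\D$ consist of the blocks and all sets of size at most $n-1$.
With the cardinality objective, this is an $(n,n-1,1-1/n)$-block obstruction.
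By Lemma~\ref{lem:main}, a strategy with at most $p^{-n}/4$ queries has $\mathrm{OPT}=n$ and $\mathrm{ALG}\le n-1$ with probability at least $3/4-e^{-2}>1/2$.
Since $\epsilon n\le1/4$, it misses the factor $1-\epsilon$ on this event.
It also misses it in expectation, as $\E[\mathrm{OPT}-\mathrm{ALG}]>1/2>\epsilon\,\E[\mathrm{OPT}]$.

To verify \eqref{eq:exchange}, let $X'=X\setminus Y$ and $Y'=Y\setminus X$.
If either is empty, the empty graph works, so assume by symmetry that $|X'|\ge|Y'|\ge1$.
If $|X'|>|Y'|$, use an alternating path that covers $Y'$ and has both ends in $X'$.
If $|X'|=|Y'|$, use an alternating Hamiltonian cycle, or a single edge when $|X'|=1$.

Suppose that no edge joins $U$ and $S$.
If one of them is empty, then $(X\cap Y)\cup U\cup S$ is contained in $X$ or in $Y$.
Otherwise $S$ has at least $|S|+1$ neighbors, so this set has size at most $|X|-1\le n-1$.
In both cases it is feasible.

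Finally, consider the sets $X\times\{1,2\}$ for which $|X|=n$ and $X$ is not a block.
Any two of them share at most $2n-2$ elements.
They are therefore the circuit-hyperplanes of a sparse paving matroid of rank $2n$ on $E\times\{1,2\}$.
A set $X$ belongs to $\D$ exactly when $X\times\{1,2\}$ is independent in this matroid, so $\D$ is a matroid parity constraint.
\end{proof}

\end{document}
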